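# Client–Modality Interaction Governs the Cost of Staleness in Convex Multimodal Federated Learning with Random Refreshes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multimodal federated learning (MFL) can save uplink capacity by reusing old gradients, stored separately for each client and modality. Recent designs score a schedule by its total squared staleness. We show that a different quantity determines the convergence speed. Our setting has smooth convex local losses with a strongly convex average, condition number $\kappa$, one local step, and uploads that are blocks of the full-model gradient. Refresh masks are i.i.d. across rounds, at most $K$ of $N$ clients transmit per round, and every mean staleness is within a constant factor of $P=N/K$. We define an explicit index $\Delta$ that vanishes exactly when the mean staleness depends on the client alone or on the modality alone. With exact gradients and the best constant learning rate, the worst-case time constant of the expected optimality gap is $O(P+\kappa+\kappa P\Delta^2)$ and $\Omega(P+\kappa/K+\kappa P\Delta^2)$. These bounds match for fixed $K$. Every linear time-invariant server rule acting on the aggregated gradient, including momentum, has time constant $\Omega(P+P\Delta\sqrt\kappa)$. Withholding some uploads always achieves $\Delta=0$. If $\Delta$ was of constant order, this makes the tuned method faster by a factor $\Omega(\min\{P,\kappa\})$, although no stored gradient becomes fresher.**

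***Index Terms*—Multimodal federated learning, gradient staleness, client scheduling, lower bounds**

## I. Introduction

A wireless MFL server hears from few clients in each round, and each of them may upload only part of a model. The mFedDNP framework of Xie *et al.* [1] fills the gaps with history. It keeps the latest gradient of every client on every model region and moves the model along the average of this table. Its convergence bound grows with the sum of squared staleness values, so its scheduler minimizes that sum.

This paper asks how far such a bound can be improved. The answer depends on a feature that multimodal and pruned training introduce: staleness has two indices, the client and the part of the model. If only one index matters, staleness adds to the number of rounds. If the two interact, different modalities see different mixtures of clients, and staleness multiplies the condition number.

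### A. Related Works

Gradient tables go back to the incremental aggregated gradient method [2]. Under bounded delays, its known complexity is the product of the delay and the condition number [3]. The stochastic average gradient (SAG) method refreshes one uniformly random client per round and achieves the sum $N+\kappa$ [4]. MIFA applies the table to federated learning with unavailable devices [5]. These methods refresh whole gradients. Region-wise tables and staleness-based objectives appear in [6] and [1], which give upper bounds.

The closest earlier work on our mechanism is by Morin and Giselsson [7]. They prove convergence of SAG with a learning rate of order $1/L$ for gradients, but only of order $1/(NL)$ for general cocoercive operators. They support the latter restriction with experiments on rotations. In our lower bounds every client holds a convex quadratic, and the schedule itself creates the asymmetry. Unbiased methods follow a different route, reweighting individual uploads according to their sampling law [8], [9]. They lie outside the class that we bound.

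We borrow several techniques. The upper bound uses an energy inequality in the spirit of Zames–Falb and Popov multipliers [10], [11], together with a perturbed iterate [12]. The bound for linear servers adapts the gain-margin argument of Khargonekar and Tannenbaum [13], which was applied to optimization without staleness in [14]. It also uses the Schwarz lemma for the spectral radius [15], which we reprove in the form needed.

### B. Motivations and Contributions

To our knowledge, earlier work does not identify which two-index schedules keep the additive complexity of SAG. Under Assumptions 1–3 below, we obtain the following results.

- We prove linear convergence to a noise floor $O(\eta\sigma^2)$ for learning rates $\eta$ up to order $1/(L(1+P\Delta^2))$. The floor has no staleness term, and gradients need not be bounded.
- For every admissible schedule, we prove a lower bound with the same dependence on $\Delta$. The bounds differ only in a staleness-free term, by a factor of at most $K$.
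- We show that no linear time-invariant processing of the aggregate removes the product of staleness and conditioning.
- We give a local rule for withholding uploads that does remove it. We also give an instance on which nine extra fresh uploads per round turn convergence in expectation into divergence.

### C. Organizations

Section II defines the model and the index $\Delta$. Section III contains the upper bound, and Section IV contains the lower bounds and the withholding rule. Section V works out an example, and Section VI lists what remains open. The longer proofs are in the Appendix.

## II. System Model and Learning Mechanism

### A. Multimodal Federated Learning Mechanism

The model $w\in\mathbb R^d$ consists of $M\ge2$ nonempty blocks. A block can be a modality or a region of a unimodal network. Write $\operatorname{av}_n$ for the average over the $N$ clients. The goal is to minimize $F=\operatorname{av}_nF_n$.

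Let $\xi_{n,m,t}\in\{0,1\}$ indicate that client $n$ uploads block $m$ in round $t$. In [1], this is the product of the scheduling indicator and the pruning mask. Starting from $G_{n,m,-1}=0$, training follows

$$
\begin{aligned}
G_{n,m,t}&=G_{n,m,t-1}+\xi_{n,m,t}(\tilde g_{n,m,t}-G_{n,m,t-1}),\\
v_t&=\operatorname{av}_nG_{n,t},\qquad w_{t+1}=w_t-\eta v_t .
\end{aligned}\tag{1}
$$

This is the update of [1, Theorem 1] with one local step. Like the convergence bound there, it omits the error caused by evaluating gradients on a pruned network.

**Assumption 1.** Each $F_n$ is convex and $L$-smooth. The average $F$ is $\rho$-strongly convex, with minimizer $w^*$ and minimum $F^*$. We write $\kappa=L/\rho$.

**Assumption 2.** The arrays $\xi_t$ are i.i.d. across rounds, with arbitrary dependence inside a round. At most $K\le N$ clients upload in any round. Put $P=N/K$, $q_{n,m}=\Pr(\xi_{n,m,t}=1)$ and $\tau_{n,m}=1/q_{n,m}-1$. For some $\Lambda\ge1$ and all $n,m$,

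$$P/\Lambda\le\tau_{n,m}\le\Lambda P .$$

**Assumption 3.** We have $\tilde g_{n,t}=\nabla F_n(w_t)+\omega_{n,t}$. Given the past, $\omega_{n,t}$ has mean zero and second moment at most $\sigma^2$. The array $\xi_t$ is independent of the past and of the noise in round $t$.

The number $\tau_{n,m}$ is the stationary mean staleness of entry $(n,m)$. Throughout, the constants $c,C,c_1,c_2$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $\Lambda$.

### B. Staleness Interaction

For clients $n,n'$ and blocks $m,m'$, let

$$A=\tau_{n,m}+\tau_{n',m'}-\tau_{n,m'}-\tau_{n',m},\qquad B=\tau_{n,m}\tau_{n',m'}-\tau_{n,m'}\tau_{n',m}.$$

These are the coefficients in the identity

$$(1+s\tau_{n,m})(1+s\tau_{n',m'})-(1+s\tau_{n,m'})(1+s\tau_{n',m})=sA+s^2B. \tag{2}$$

The *interaction index* $\Delta\ge0$ is defined by

$$\Delta^2=\max_{m,m'}\ \operatorname{av}_n\operatorname{av}_{n'}\Big(\frac{A^2}{P^2}+\frac{B^2}{P^4}\Big).\tag{3}$$

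Assumption 2 gives $\Delta\lesssim1$.

**Proposition 1.** *We have $\Delta=0$ if and only if $\tau_{n,m}$ depends only on $n$ or only on $m$.*

*Proof:* Sufficiency is immediate. If $\Delta=0$, the pairs $\{\tau_{n,m},\tau_{n',m'}\}$ and $\{\tau_{n,m'},\tau_{n',m}\}$ have equal sums and products, so they coincide. Suppose that $\tau_{n,m}\ne\tau_{n,m'}$ for some $n,m,m'$. Then $\tau_{n',m}=\tau_{n,m}$ and $\tau_{n',m'}=\tau_{n,m'}$ for every $n'$, so both columns are constant. Any other column differs from one of these two in row $n$, and is therefore constant too. ∎

In particular, combining nonuniform client sampling with an independent, nonuniform choice of modalities gives $\Delta>0$.

### C. Problem Formulation

Fix the schedule law, the block dimensions, $L$ and $\rho$, and let $\sigma=0$. The *time constant* $\mathcal T(\eta)$ is the infimum of all $\vartheta>0$ such that

$$\mathbb E[F(w_t)-F^*]=O(e^{-t/\vartheta})\qquad(t\to\infty)$$

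for every instance satisfying Assumption 1 and every $w_0$. It is infinite if no such $\vartheta$ exists. We seek $\mathcal T^*=\inf_{\eta>0}\mathcal T(\eta)$.

## III. Convergence Analysis

Let $\varsigma^2=\operatorname{av}_n|\nabla F_n(w^*)|^2$.

**Theorem 1.** *Under Assumptions 1–3, let*

$$0<\eta\le\frac{c}{L(1+P\Delta^2)},\qquad \gamma=c\min\{1/P,\eta\rho\},\qquad\lambda_t=(1+\gamma)^{2t}.$$

*Then, for every $T\ge0$,*

$$\sum_{t=0}^T\lambda_t\,\mathbb E[F(w_t)-F^*]\le C\Big(\mathcal E_0+\eta\sigma^2\sum_{t=0}^T\lambda_t\Big),\tag{4}$$

*where $\mathcal E_0=(PL+1/\eta)|w_0-w^*|^2+\eta P^3\varsigma^2$. In particular, $\mathcal T(\eta)\lesssim P+1/(\eta\rho)$.*

The proof is in Appendix A.

**Remark 1.** By convexity, the $\lambda$-weighted average of the iterates has expected gap at most $C(\mathcal E_0/\lambda_T+\eta\sigma^2)$. The mean squared staleness of an entry is of order $P^2$ for every schedule in Assumption 2, yet it does not enter this floor. It does enter the floor in [1, Corollary 1], which also assumes bounded gradients.

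## IV. Lower Bounds and Schedule Design

In this section $\sigma=0$.

### A. Mean Dynamics and a Hard Instance

Take $F_n(w)=\frac12w^\top\mathbf H_nw-\mathbf c^\top w$. Let $u$ be a complex variable, put $s=1-u$, and define

$$h_{n,m}=\frac1{1+s\tau_{n,m}},\qquad \mathbf D=\operatorname{av}_n\mathbf D_n,\qquad\boldsymbol\Psi=\operatorname{av}_n\mathbf D_n\mathbf H_n .$$

Here $\mathbf D_n$ multiplies block $m$ by $h_{n,m}$. These functions of $u$ are analytic for $|u|<r_0:=1+1/\max\tau_{n,m}$.

Let $\hat w=\sum_t\mathbb E[w_t]u^t$, and define $\hat v$ likewise. Since $\xi_t$ is independent of the past, taking expectations in (1) gives

$$\hat v=\boldsymbol\Psi\hat w-\mathbf D\mathbf c/s.\tag{5}$$

When $\mathbf c=0$, the model update then gives

$$(sI+\eta u\boldsymbol\Psi)\hat w=w_0.\tag{6}$$

**Lemma 1.** *Let $\mathbf c=0$. If $sI+\eta u\boldsymbol\Psi$ is singular at a point with $0<|u|<r_0$, then $\limsup_t|\mathbb Ew_t|^{1/t}\ge1/|u|$ for some $w_0$.*

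*Proof:* Otherwise $\hat w$ converges at $u$ for each standard basis vector $w_0$, and (6) shows that the matrix is onto. ∎

This transfers to the loss, because $\mathbb E[F(w_t)-F^*]\ge\frac\rho2|\mathbb Ew_t-w^*|^2$.

At $u=1$, the matrix $\boldsymbol\Psi$ is the positive definite average Hessian. The next lemma shows that any interaction allows it to acquire a negative eigenvalue nearby.

**Lemma 2.** *Let $\Delta>0$, and number the blocks so that blocks 1 and 2 attain the maximum in (3). There are symmetric $2\times2$ matrices with $c_1\Delta^2I\preceq H_n\preceq I$, and a point $s_0\in\{\frac1{4P},\frac1{2P}\}$, such that*

$$\Psi_0:=\operatorname{av}_n\operatorname{diag}(h_{n,1},h_{n,2})H_n\quad\text{satisfies}\quad\det\Psi_0\big|_{s=s_0}\le-c_2\Delta^2 .$$

The proof is in Appendix B. The *hard instance* has Hessian $\mathbf H_n$ equal to $LH_n$ on one coordinate from each of these two blocks, and to $LI$ on all other coordinates.

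### B. Limits of Learning-Rate Tuning

**Theorem 2.** *For every schedule satisfying Assumption 2, the following hold.*

1. *For every $\eta>0$, we have $\mathcal T(\eta)\gtrsim P+1/(\eta\rho)$.*
2. *If $c_1\kappa\Delta^2\ge1$, every local loss of the hard instance is $\rho$-strongly convex and $L$-smooth. On this instance with $\mathbf c=0$, for every $\eta>1/(c_2LP\Delta^2)$, some $w_0$ gives $\limsup_t|\mathbb Ew_t|^{1/t}\ge1+\frac1{4P}$.*
3. *If $\kappa\ge N$ and $\eta\ge2\Lambda K/L$, then $\mathcal T(\eta)=\infty$.*

The proof is in Appendix C.

**Corollary 1.** *For every schedule satisfying Assumption 2,*

$$\boxed{\,P+\frac\kappa K+\kappa P\Delta^2\ \lesssim\ \mathcal T^*\ \lesssim\ P+\kappa+\kappa P\Delta^2\,}\tag{7}$$

*The two sides have the same order if $K$ is bounded, if $\kappa\lesssim P$, or if $P\Delta^2\gtrsim1$.*

*Proof:* For the upper bound, take the largest $\eta$ allowed in Theorem 1. For the lower bound, part 1 of Theorem 2 gives the term $P$. If $c_1\kappa\Delta^2<1$, then $\kappa P\Delta^2\lesssim P$. Otherwise part 2 forces $\eta\lesssim1/(LP\Delta^2)$, and part 1 gives $\kappa P\Delta^2$. Likewise, either $\kappa/K<P$, or parts 3 and 1 give $\kappa/K$. ∎

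### C. Limits of Server-Side Optimization

A *linear time-invariant server* replaces the model update in (1) by

$$w_{t+1}=w_t-\sum_{j=0}^t\boldsymbol\Pi_jv_{t-j}.\tag{8}$$

The matrices $\boldsymbol\Pi_j\in\mathbb R^{d\times d}$ are arbitrary and may be tuned to $L$, $\rho$ and the schedule law. This class contains heavy-ball momentum, Nesterov momentum with constant parameters, modality-specific learning rates and fixed preconditioners. Its time constant is defined as in Section II-C.

**Theorem 3.** *For every schedule satisfying Assumption 2, every server of the form (8) has time constant $\gtrsim P+P\Delta\sqrt\kappa$.*

The proof is in Appendix D. The obstruction is a point inside the unit disc at which $\boldsymbol\Psi$ is singular. In control terminology, the interaction gives the gradient table a non-minimum-phase zero.

### D. Withholding Uploads

Let client $n$ withhold each scheduled upload of block $m$, independently, with probability

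$$1-\frac{\min_{m'}q_{n,m'}}{q_{n,m}}.\tag{9}$$

A withheld upload leaves the table entry unchanged. The rule uses only the client's own refresh probabilities.

**Corollary 2.** *Under Assumption 2, rule (9) gives $\mathcal T^*\lesssim P+\kappa$. On every sample path and in every round, each entry is at least as stale as before. If the original schedule has $\Delta\gtrsim1$, the rule reduces $\mathcal T^*$ by a factor $\gtrsim\min\{P,\kappa\}$.*

*Proof:* The new mean staleness is $\max_{m'}\tau_{n,m'}$. It satisfies Assumption 2 with the same $K$ and $\Lambda$, and it depends only on $n$. Apply Proposition 1 and (7). ∎

**Remark 2.** Schedules with $\Delta\gtrsim1$ are easy to obtain. Let $M=2$, $P\ge2$ and $N$ be even, and select $K$ clients uniformly. When selected, clients in one half of the population always upload block 1 and upload block 2 with probability $1/2$. The other half do the reverse. Then $\tau_{n,m}\in\{P-1,2P-1\}$, $\Lambda=2$ and $\Delta^2\ge2$.

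At $\kappa=P$, the tuned time constant of this schedule is of order $P^2$. Every linear time-invariant server needs order at least $P^{3/2}$, while rule (9) achieves order $P$. Thus a schedule with a larger squared-staleness objective in every round can be faster by an unbounded factor.

## V. An Explicit Example

Take $N=300$, $K=10$ and two scalar blocks. Let $F_n(w)=\frac12w^\top\mathbf H_nw$, where

$$\mathbf H_n=\begin{pmatrix}1&2\\2&5\end{pmatrix}\ \ (n\le150),\qquad \mathbf H_n=\begin{pmatrix}5&2\\2&1\end{pmatrix}\ \ (n>150).$$

Then $L=3+2\sqrt2$. Use exact gradients, $w_0=(1,-1)^\top$ and $\eta=1/(16L)$.

*One upload per round.* One uniformly random client uploads both blocks. This is SAG. By [4, Theorem 1], at this learning rate its expected gap is $O\big((1-\min\{\frac{\rho}{16L},\frac1{8N}\})^t\big)$.

*Ten uploads per round.* Keep that upload, and add nine other uniformly chosen clients. Each uploads block 1 if $n\le150$ and block 2 otherwise. The mean staleness is now $(29,299)$ in the first group and $(299,29)$ in the second. Direct multiplication shows that $w_0$ is an eigenvector of $\boldsymbol\Psi$ with eigenvalue

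$$\frac12\Big(\frac3{1+299s}-\frac1{1+29s}\Big)=\frac{1-106s}{(1+29s)(1+299s)}.$$

By (6), $\hat w$ has a pole at each root with $|1-s|<1$ of

$$s(1+29s)(1+299s)+\eta(1-s)(1-106s)=0 .$$

The reciprocals of the three roots sum to $107-1/\eta>13$. Hence some root has $\operatorname{Re}(1/s)>1/2$, which is equivalent to $|1-s|<1$. The expected gap therefore grows exponentially along a subsequence.

The extra uploads are exact, and they make no entry staler. The learning rate lies in the range $\eta\le1/(2L)$ of [1], so the bounded-gradient assumption there cannot simply be dropped.

## VI. Conclusion

For strongly convex problems and i.i.d. refresh masks with comparable probabilities, staleness adds $P$ to the time constant of the gradient-table method, and its interaction adds $\kappa P\Delta^2$. Both terms are necessary. Linear server rules can at best reduce the second to order $P\Delta\sqrt\kappa$, whereas withholding uploads removes it.

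Several questions remain. The staleness-free terms in (7) differ by a factor $K$, and we have not shown that Theorem 3 is attained. Our lower bounds concern the expected gap, not almost-sure behavior. We do not treat multiple local steps, nonlinear servers, or schedulers that react to current staleness, such as the matching policy of [1].

## Appendix

### A. Proof of Theorem 1

The hidden constants below do not depend on $c$, provided $c$ is small enough. We fix $c$ at the end.

**Step 0: Normalization.** Translate so that $w^*=0$. Subtract from each $F_n$ its affine approximation at $0$, and subtract $\nabla F_n(0)$ from its table entry. This leaves $v_t$ and $w_t$ unchanged. Now $F_n\ge0=F_n(0)$ and $|\nabla F_n|^2\le2LF_n$. The initial entries $G_n^{\rm in}$ satisfy $\operatorname{av}_n|G_n^{\rm in}|^2=\varsigma^2$.

Extend all sequences by zero to $t<0$. For scalar sequences $a$ and vector sequences $x,y$, put

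$$\Sigma(a)=\sum_{t=0}^T\lambda_t\mathbb Ea_t,\qquad\langle x,y\rangle=\Sigma(x^\top y),\qquad\|x\|^2=\langle x,x\rangle .$$

Let $S=\Sigma(F(w))$ and $g_{n,t}=\nabla F_n(w_t)$, so that $\operatorname{av}_n\|g_n\|^2\le2LS$. For a nonnegative sequence $a$ with deterministic $a_0$,

$$\sum_{t=0}^T\lambda_t\mathbb Ea_{t+1}\ge(1-2\gamma)\Sigma(a)-a_0.\tag{10}$$

In this proof, $u$ denotes the one-round delay operator and $s=1-u$. The norm of $u$ is at most $1+\gamma$. Put $b=2\Lambda P$, and take $c$ small enough that $\gamma b\le1/4$. For $\tau\in[P/\Lambda,\Lambda P]$, define

$$h_\tau=(1+\tau s)^{-1}=\sum_{j\ge0}p_\tau(j)u^j,\qquad p_\tau(j)=\frac{\tau^j}{(1+\tau)^{j+1}}.$$

Its norm is at most $1/(1-\gamma\tau)\le2$. Also $Psh_\tau=(P/\tau)(1-h_\tau)$ has norm $\lesssim1$. Write $h_{n,m}=h_{\tau_{n,m}}$. We omit the index $m$ when a coefficient or operator acts blockwise.

**Step 1: Sampling noise.** Let $\delta_{n,t}=g_{n,t}-G_{n,t-1}$ for $t\ge1$, and let $\delta_{n,0}=g_{n,0}-G_n^{\rm in}$. Define

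$$\zeta_{n,t}=\frac{\xi_{n,t}}{q_n}(\delta_{n,t}+\omega_{n,t})-\delta_{n,t},\qquad\iota_{n,t}=\tau_nG_n^{\rm in}\mathbf 1_{t=0}.$$

The $\zeta_{n,t}$ are martingale differences. Since $1/q=1+\tau$, the table update reads

$$G_n=h_n(g_n+\zeta_n+\iota_n).\tag{11}$$

For each entry, $\mathbb E|G_t|^2=(1-q)\mathbb E|G_{t-1}|^2+q\,\mathbb E|g_t+\omega_t|^2$, starting from $G^{\rm in}$. Unroll this recursion and use $\sum_j\lambda_jp_\tau(j)\lesssim1$ and $\sum_j\lambda_j(1-q)^j\lesssim P$. This gives

$$\operatorname{av}_n\|\delta_n+\omega_n\|^2\lesssim Q^2:=LS+\sigma^2\Sigma(1)+P\varsigma^2 .$$

Let $k_{n,m}$ be deterministic with $|k_{n,m}|\lesssim1$. A variance is at most the second moment, and at most $K$ clients upload. Cauchy–Schwarz therefore gives

$$\mathbb E|\operatorname{av}_nk_n\zeta_{n,t}|^2\lesssim\sum_m\frac K{N^2}\sum_n\frac{\mathbb E|\delta_{n,m,t}+\omega_{n,m,t}|^2}{q_{n,m}}\lesssim\operatorname{av}_n\mathbb E|\delta_{n,t}+\omega_{n,t}|^2 .$$

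Martingale differences from different rounds are orthogonal. Moreover, $p_\tau(j)\le\bar p(j):=\frac\Lambda P(1+\frac1{\Lambda P})^{-j}$, and $\sum_j\lambda_j\bar p(j)^2\lesssim1/P$. Hence, for any array $\tau'_{n,m}\in[P/\Lambda,\Lambda P]$,

$$\|\operatorname{av}_nk_n\zeta_n\|\lesssim Q,\qquad\|\operatorname{av}_nk_nh_{\tau'_n}\zeta_n\|\lesssim Q/\sqrt P.\tag{12}$$

We measure all errors by

$$J^2=\Delta^2LS+Q^2/P+P^2\varsigma^2 .$$

Note that $\operatorname{av}_n\|\iota_n\|^2\lesssim J^2$.

**Step 2: Comparison with client-only staleness.** Let $\bar\tau_m=\operatorname{av}_n\tau_{n,m}$, and number the blocks so that $\bar\tau_1$ is largest. Put $a_n=\tau_{n,1}$ and $\phi_m=\bar\tau_m/\bar\tau_1\in(0,1]$. Define

$$Y_n=h_{a_n}g_n,\qquad U=\operatorname{av}_nY_n,\qquad R_m=(1+\bar\tau_ms)h_{\bar\tau_1}=\phi_m+(1-\phi_m)h_{\bar\tau_1}.$$

Thus $Y_n$ applies the same filter to all blocks of client $n$.

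Take $m'=1$ in (2) and average over $n'$. Writing $\bar A_{n,m}$ and $\bar B_{n,m}$ for the averaged coefficients, we get

$$h_{a_n}-R_mh_{n,m}=s(\bar A_{n,m}+s\bar B_{n,m})h_{n,m}h_{\bar\tau_1}h_{a_n}.$$

Together with (11), this yields

$$U=Rv+se-RW,\tag{13}$$

where

$$e_m=\operatorname{av}_n(\bar A_{n,m}+s\bar B_{n,m})h_{n,m}h_{\bar\tau_1}h_{a_n}g_{n,m},\qquad W=\operatorname{av}_nh_n(\zeta_n+\iota_n).$$

Put $\epsilon_{n,m}^2=\bar A_{n,m}^2/P^2+\bar B_{n,m}^2/P^4$. Jensen's inequality gives $\operatorname{av}_n\epsilon_{n,m}^2\le\Delta^2$. The operator $(\bar A_{n,m}+s\bar B_{n,m})h_{n,m}$ has norm $\lesssim P\epsilon_{n,m}$, and each of the other two filters can absorb one factor $Ps$. Applying Cauchy–Schwarz over $n$ and summing squares over $m$ gives

$$\|e\|/P+\|se\|+\|(1+bs)se\|\lesssim\Delta\sqrt{LS}\le J.\tag{14}$$

By (12), $\|W\|\lesssim J$. Therefore $\|U\|\lesssim\|v\|+J$.

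We next prove

$$\langle(1+bs)U,v\rangle\ge\tfrac12\|v\|^2-CJ^2.\tag{15}$$

For any $x$, the bound on $u$ gives $\langle(1+bs)x,x\rangle\ge(1-\gamma b)\|x\|^2$. With $k=b/\bar\tau_1\ge1$, we have $(1+bs)h_{\bar\tau_1}=k-(k-1)h_{\bar\tau_1}$. Hence

$$\langle(1+bs)h_{\bar\tau_1}x,x\rangle\ge\Big(k-\frac{k-1}{1-\gamma\bar\tau_1}\Big)\|x\|^2\ge(1-\gamma b)\|x\|^2 .$$

Each $R_m$ is a convex combination of $1$ and $h_{\bar\tau_1}$, so $\langle(1+bs)Rv,v\rangle\ge\frac34\|v\|^2$.

After multiplication by $1+bs$, the terms in (13) involving $e$ and $\iota$ have norm $\lesssim J$. For the term involving $\zeta$, put $k_{n,m}=b/\tau_{n,m}$ and $Z=\operatorname{av}_nk_n\zeta_n$. Then

$$(1+bs)R\operatorname{av}_nh_n\zeta_n=\phi Z+(1-\phi)h_{\bar\tau_1}Z+R\operatorname{av}_n(1-k_n)h_n\zeta_n .$$

The last two terms have norm $\lesssim J$ by (12). The first is a martingale difference, and $v_t-\operatorname{av}_nq_n\zeta_{n,t}$ is determined by the past. Since $q_{n,m}\lesssim1/P$, (12) gives

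$$|\langle\phi Z,v\rangle|=|\langle\phi Z,\operatorname{av}_nq_n\zeta_n\rangle|\lesssim Q^2/P\le J^2 .$$

The left side of (15) is thus at least $\frac34\|v\|^2-CJ\|v\|-CJ^2$, which proves (15).

Finally, let $\bar\zeta=\operatorname{av}_n\zeta_n$ and $\bar\iota=\operatorname{av}_n\iota_n$. Define, blockwise,

$$X=(\bar\tau_m-\bar\tau_1)h_{\bar\tau_1}(v-W)+e+\operatorname{av}_n\tau_nh_n(\zeta_n+\iota_n).$$

Use (13), $R_m-1=s(\bar\tau_m-\bar\tau_1)h_{\bar\tau_1}$ and $s\tau h_\tau=1-h_\tau$ for the identity below. Use (12) and (14) for the bound:

$$sX=U+\bar\zeta+\bar\iota-v,\qquad\|X\|\lesssim P(\|v\|+J).\tag{16}$$

**Step 3: Energy inequality.** Let $\mathcal B_n(x,y)=F_n(x)-F_n(y)-\nabla F_n(y)^\top(x-y)\ge0$, and define

$$\Gamma_{n,t}=\sum_{j\ge0}p_{a_n}(j)\mathcal B_n(w_t,w_{t-j}),\qquad\Gamma_t=\operatorname{av}_n\Gamma_{n,t}.$$

We have $p_a(j+1)=\frac a{1+a}p_a(j)$ and $g_n-Y_n=a_nsY_n$. Also,

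$$\mathcal B_n(x',y)=\mathcal B_n(x,y)+(\nabla F_n(x)-\nabla F_n(y))^\top(x'-x)+\mathcal B_n(x',x).$$

These identities and smoothness give

$$
\begin{aligned}
(1+1/a_n)\Gamma_{n,t+1}&\le\Gamma_{n,t}-\eta\,a_n(sY_n)_t^\top v_t+\tfrac12L\eta^2|v_t|^2,\\
F_n(w_{t+1})&\le F_n(w_t)-\eta\,(Y_n+a_nsY_n)_t^\top v_t+\tfrac12L\eta^2|v_t|^2 .
\end{aligned}
$$

Multiply the first line by $b/a_n-1\in[1,2\Lambda^2]$, add the second, and average over $n$. With $V_t=F(w_t)+\operatorname{av}_n(b/a_n-1)\Gamma_{n,t}$, the result is

$$V_{t+1}+\frac{\Gamma_{t+1}}{\Lambda P}\le V_t-\eta\big((1+bs)U\big)_t^\top v_t+\Lambda^2L\eta^2|v_t|^2 .$$

Sum with weights $\lambda_t$, and apply (10) and (15). Note that $V_0+\Gamma_0\lesssim L|w_0|^2$ and $\Sigma(V)\le S+2\Lambda^2\Sigma(\Gamma)$. For small $c$, the terms $\gamma\Sigma(\Gamma)$ and $L\eta^2\|v\|^2$ can be absorbed, leaving

$$\Sigma(\Gamma)+\eta P\|v\|^2\lesssim\gamma PS+\eta PJ^2+PL|w_0|^2.\tag{17}$$

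**Step 4: Distance inequality.** Put $y_t=w_t-\eta X_{t-1}$. It is determined by the past, $y_0=w_0$, and (16) gives

$$y_{t+1}=y_t-\eta(U_t+\bar\zeta_t+\bar\iota_t).$$

For every $x$, we have $\nabla F_n(x)^\top w_t=F_n(w_t)-\mathcal B_n(w_t,x)+\mathcal B_n(0,x)$. Averaging over past iterates and clients gives $U_t^\top w_t\ge F(w_t)-\Gamma_t$.

Expand $|y_{t+1}|^2$, use $\mathbb E[\bar\zeta_t^\top y_t]=0$, and sum using (10):

$$2\eta S\le2\gamma\|y\|^2+|w_0|^2+2\eta\Sigma(\Gamma)+2\eta^2\|U\|\|uX\|+2\eta|\bar\iota_0||w_0|+\eta^2\|U+\bar\zeta+\bar\iota\|^2 .$$

Strong convexity gives $\|y\|^2\lesssim S/\rho+\eta^2\|X\|^2$, and (12) gives $\|\bar\zeta\|^2\lesssim PJ^2$. Using the bounds on $U$ and $X$, together with $\gamma P\le1$, we obtain

$$S\lesssim\frac\gamma{\eta\rho}S+\Sigma(\Gamma)+\eta P(\|v\|^2+J^2)+\frac{|w_0|^2}\eta .$$

Substituting (17) and the definition of $J$ yields

$$S\le C\Big(\frac\gamma{\eta\rho}+\gamma P+\eta L(1+P\Delta^2)\Big)S+C\big(\eta\sigma^2\Sigma(1)+\mathcal E_0\big).$$

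The first coefficient is at most $3cC$, and $S$ is finite. Choosing $c\le1/(6C)$ proves (4). For $\sigma=0$, the term $t=T$ alone gives the bound on $\mathcal T(\eta)$. ∎

### B. Proof of Lemma 2

At either candidate value of $s$, we have $h_{n,m}\asymp1$. For $m=1,2$, let $\mu_m$ be the probability distribution on clients proportional to $h_{n,m}$. Put $\ell_n=\mu_1(n)/\mu_2(n)\asymp1$. By (2),

$$\chi^2:=\mathbb E_{\mu_2}(\ell-1)^2=\tfrac12\sum_{n,n'}\mu_2(n)\mu_2(n')(\ell_n-\ell_{n'})^2\asymp\operatorname{av}_n\operatorname{av}_{n'}(sA+s^2B)^2 .$$

The two values of $sA+s^2B$ are obtained from $(A/P,B/P^2)$ by a fixed invertible linear map. Hence $\chi^2\gtrsim\Delta^2$ at one of the two points, which we call $s_0$.

At this point, let $x_n=(1,(1+\ell_n)/2)^\top$ and $\bar h_m=\operatorname{av}_nh_{n,m}$. Since $\mathbb E_{\mu_2}\ell=1$ and $\mathbb E_{\mu_1}\ell=1+\chi^2$,

$$\operatorname{av}_n\operatorname{diag}(h_{n,1},h_{n,2})x_nx_n^\top=\begin{pmatrix}\bar h_1&0\\0&\bar h_2\end{pmatrix}\begin{pmatrix}1&1+\chi^2/2\\1&1+\chi^2/4\end{pmatrix}.$$

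The determinant is $-\bar h_1\bar h_2\chi^2/4\le-c\Delta^2$, and all entries are $\lesssim1$. Replacing $x_nx_n^\top$ by $x_nx_n^\top+\varepsilon I$, with $0<\varepsilon\le1$, changes the determinant by $\lesssim\varepsilon$. Take $\varepsilon$ to be a sufficiently small multiple of $\Delta^2$. Dividing the resulting matrices by a common constant makes their norms at most one and gives $H_n$. ∎

### C. Proof of Theorem 2

*Part 1.* Let $\mathbf e$ be a unit vector in block 1. Consider two instances in which every loss is $\frac\rho2|w|^2$, except that $F_1$ has the additional term $\mp N\rho\,\mathbf e^\top w$. Their minimizers are $\pm\mathbf e$.

With probability $(1-q_{1,1})^t\ge e^{-t/\tau_{1,1}}$, entry $(1,1)$ is not refreshed before round $t$. On this event the two runs have the same $w_t$, so their gaps sum to at least $\rho$. Thus the time constant is at least $P/\Lambda$. This argument also applies to (8).

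If $8\eta\rho\Lambda P>1$, this already gives $\mathcal T(\eta)\gtrsim1/(\eta\rho)$. Otherwise take $\mathbf H_n=\rho I$ and $\mathbf c=0$. On block 1, the matrix in (6) is the scalar

$$\psi(u)=1-u+\eta\rho u\operatorname{av}_nh_{n,1}.$$

We have $\psi(1)>0$. At $u=1+4\eta\rho<r_0$, we have $u\le3/2$ and $h_{n,1}\le2$, so $\psi(u)<0$. There is a root in between, and Lemma 1 gives $\mathcal T(\eta)\ge1/(8\eta\rho)$.

*Part 2.* The curvature bounds follow from Lemma 2. At $s_0$, the real matrix $\Psi_0$ has norm at most one and determinant at most $-c_2\Delta^2$. It therefore has one positive eigenvalue and one eigenvalue at most $-c_2\Delta^2$.

Let $u_0=1-s_0\ge1/2$. If $\eta L>1/(c_2P\Delta^2)$, then $\eta Lu_0c_2\Delta^2>s_0$. Hence $\det(sI+\eta Lu\Psi_0)$ is negative at $u_0$. It equals one at $u=0$, so it vanishes at some $u\in(0,1-\frac1{4P})$. Apply Lemma 1.

*Part 3.* Take $F_1=\frac L2|w|^2$ and $F_n=0$ for $n>1$. Assumption 1 holds because $L/N\ge\rho$. Let $x_t$ be a coordinate of block 1 with $x_0\ne0$, and let $t_1<t_2<\cdots$ be the rounds in which entry $(1,1)$ is refreshed. Then $x_{t_1}=x_0$ and

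$$x_{t_{k+1}}=x_{t_k}\Big(1-\frac{\eta L}N(t_{k+1}-t_k)\Big).$$

The gaps $t_{k+1}-t_k$ are i.i.d. with mean $1/q_{1,1}\ge P/\Lambda$. If $\eta L\ge2\Lambda K$, each factor has mean at most $-1$, and hence second moment at least one. Consequently $\sum_t\mathbb Ex_t^2\ge\sum_k\mathbb Ex_{t_k}^2=\infty$, which rules out exponential decay. ∎

### D. Proof of Theorem 3

Appendix C gives the term $P$. We may therefore assume that $\Delta>0$ and that $\theta_0:=1/(c_1\kappa\Delta^2)$ satisfies $\sqrt{\theta_0}<1/(4\Lambda)$, since otherwise $\Delta\sqrt\kappa\lesssim1$.

Let $\mathbf H_n$ and $\boldsymbol\Psi$ belong to the hard instance. The determinant of $\boldsymbol\Psi$ is positive at $s=0$ and negative at $s_0$. Hence $\boldsymbol\Psi$ is singular at some $u_*=1-s_*$ with $0<s_*<1/(2P)$.

For $\theta\in[\theta_0,1]$ and $\mathbf c\in\mathbb R^d$, the losses $\frac\theta2w^\top\mathbf H_nw-\mathbf c^\top w$ satisfy Assumption 1. Start them from $w_0=0$. Suppose that all their expected gaps are $O(e^{-t/\vartheta})$, and put $r=\min\{r_0,e^{1/(2\vartheta)}\}>1$.

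**Step 1: Analytic closed-loop functions.** Let $\mathbf C=\frac u{1-u}\sum_j\boldsymbol\Pi_ju^j$, a formal power series without constant term. Equation (8) gives $\hat w=-\mathbf C\hat v$. Combining this with (5) gives

$$s\hat w=\mathbf W_\theta\mathbf c,\qquad\mathbf W_\theta=(I+\theta\mathbf C\boldsymbol\Psi)^{-1}\mathbf C\mathbf D .$$

On the other hand, $s\hat w=w^*+s\sum_t(\mathbb Ew_t-w^*)u^t$. Since $\mathbf c$ is arbitrary, $\mathbf W_\theta$ is analytic on $|u|<r$, and $\mathbf W_\theta(1)=(\theta\operatorname{av}_n\mathbf H_n)^{-1}$.

On this disc $\operatorname{Re}h_{n,m}>0$, so $\mathbf D$ is invertible. Therefore

$$\mathbf T_\theta:=\theta\mathbf W_\theta\mathbf D^{-1}\boldsymbol\Psi$$

is analytic there. It satisfies $\mathbf T_\theta(1)=I$, and $\mathbf T_\theta(u_*)$ is singular.

As a formal series, $\mathbf T_\theta=(I+\theta\mathbf C\boldsymbol\Psi)^{-1}\theta\mathbf C\boldsymbol\Psi$. This gives the identity

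$$\mathbf T_\theta\big(I-(1-\theta)\mathbf T_1\big)=\theta\mathbf T_1,$$

which then holds throughout the disc. Applying it to an eigenvector shows that $\mathbf T_1(u)$ never has the eigenvalue $1/(1-\theta)$ for $\theta\in[\theta_0,1)$. Equivalently, $I-(1-\theta_0)\mathbf T_1(u)$ has no eigenvalue in $(-\infty,0]$.

**Step 2: Schwarz lemma.** The principal square root $\mathbf Q(u)$ of this last matrix is analytic, and its eigenvalues have positive real parts. Put

$$\boldsymbol\Phi=(\mathbf Q-\sqrt{\theta_0}I)(\mathbf Q+\sqrt{\theta_0}I)^{-1}.$$

Its eigenvalues lie in the unit disc, and $\boldsymbol\Phi(1)=0$. Because $\mathbf T_1(u_*)$ is singular, $\boldsymbol\Phi(u_*)$ has the eigenvalue $(1-\sqrt{\theta_0})/(1+\sqrt{\theta_0})$.

The function $\operatorname{tr}\boldsymbol\Phi^k$ is bounded by $d$ on $|u|<r$ and vanishes to order at least $k$ at $u=1$. The scalar Schwarz lemma gives

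$$|\operatorname{tr}\boldsymbol\Phi(u_*)^k|\le d\beta^k,\qquad\beta=\frac{r(1-u_*)}{r^2-u_*}.$$

The spectral radius of a matrix equals the upper limit of the $k$th roots of the absolute traces of its $k$th powers. Hence $(1-\sqrt{\theta_0})/(1+\sqrt{\theta_0})\le\beta$, and so

$$\sqrt{\theta_0}\ge\frac{1-\beta}{1+\beta}=\frac{(r-1)(r+u_*)}{(r+1)(r-u_*)}\ge\frac{r-1}{2(r-1+s_*)}.$$

Since $\sqrt{\theta_0}<1/(4\Lambda)\le1/4$, it follows that

$$r-1\le4\sqrt{\theta_0}\,s_*\le2\sqrt{\theta_0}/P<r_0-1 .$$

Thus $r=e^{1/(2\vartheta)}$, and $1/(2\vartheta)\le2\sqrt{\theta_0}/P$. We conclude that $\vartheta\ge\frac14\sqrt{c_1}\,P\Delta\sqrt\kappa$. ∎
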